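# Non-conservative Robust Tracking with Feedback: An LMI under One Noise Bound, NEXP-hardness under Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns finite-horizon worst-case linear-quadratic tracking for a linear system that is known through noiseless historical data and observed online through noisy outputs. The controller may be any function of past measurements. If the noise obeys one ellipsoidal bound, we show that an affine policy is optimal and is given by a linear matrix inequality (LMI). Our main result concerns noise that obeys two energy bounds, on two consecutive time windows. With the system dimensions and the horizon as part of the input, comparing the optimal cost with a rational number is then NEXP-hard. No polynomial-time algorithm can do it, whether or not P = NP. Approximation to inverse-polynomial accuracy is PSPACE-hard, and it is NP-hard for horizon two. For one fixed system, the optimal cost as a function of the reference has no LMI representation of any size. The proofs show that two ellipsoids and one final control move can simulate any number of quadratic equations.

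**Keywords:** data-driven control, robust control, output feedback, linear matrix inequalities, computational complexity.

## 1. Introduction

A worst-case design is non-conservative if no admissible controller can guarantee a lower cost. Xu et al. (2021a) obtained such a design for data-driven tracking. They represent the system by noiseless historical data and assume that the noise in the recent outputs satisfies one quadratic bound. The S-lemma then turns the min-max problem into an LMI. Their optimum is taken over input sequences fixed in advance. They suggest applying the design in receding horizon, and Xu et al. (2021b) add a second quadratic bound, on actuator disturbances. These steps lead to a basic question: does non-conservative design remain possible when the controller uses feedback and the uncertainty has more than one bound?

Earlier results suggest that it might. With one bound centered at the origin, the feedback problem is finite-horizon $H_\infty$ control (Başar and Bernhard, 1995). Nonzero initial states were treated, for state feedback and one energy bound, by Didinsky and Başar (1992) and Mannini and Rawlings (2026). Affine output-feedback policies can be designed by convex optimization (Ben-Tal et al., 2006). With two bounds the S-lemma is lossy. Even so, the worst-case cost of an input sequence or an affine policy can be computed to high accuracy in polynomial time, for any fixed number of bounds (Barvinok, 1993; Bienstock, 2016). The hardness results for adjustable robust optimization in Ben-Tal et al. (2004), Goerigk et al. (2022) and Grüne et al. (2026) use a growing number of constraints or discrete decisions. They do not cover unconstrained linear-quadratic control with two energy bounds.

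We answer the question for measurement noise. With one bound, an LMI gives the optimum over all causal nonlinear output-feedback policies (Theorem 3). This is the easier half, and it extends the centered and state-feedback results above. With two energy bounds on consecutive time windows, Theorem 9 shows the following.

1. Exact comparison of the optimal cost with a rational number is NEXP-hard, which excludes polynomial time without any complexity assumption.
2. Approximation to inverse-polynomial accuracy is PSPACE-hard, and NP-hard with a single feedback step.
3. For some fixed system and data, no LMI of any size describes the optimal cost as a function of the reference.

The hard systems have finite impulse response and identity weights. In the first two statements, their order and their numbers of inputs and outputs grow with the instance. To our knowledge, even NP-hardness was not known for this problem with a fixed number of bounds.

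The idea is as follows. We construct two ellipsoids such that the noises that are worst for the zero input fall into $N$ families. The $i$-th family imposes the $i$-th equation of a given quadratic system on the measurements. The index $i$ stays hidden, and the last control move acts as a bet on it. The controller gains as soon as it can rule out one index. To deny this gain, the noise must satisfy all $N$ equations at once.

Section 2 collects preliminaries and Section 3 states the problem. Sections 4 and 5 treat one and two bounds. Section 6 gives an example and Section 7 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_Q^2=x^\top Qx$. Matrix inequalities refer to the semidefinite order. We write $(a,b)$ for a stacked vector and $\eta_{<k}$ for $(\eta_0,\dots,\eta_{k-1})$. A set is *LMI-representable* if it is a projection of the solution set of an LMI. In complexity statements all data are rational and written in binary, and $S$ is their total length.

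## 2. Preliminaries

Let $\mathcal G$ be a minimal system of order $n$,
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k .$$
Its lag is the least $l$ for which the $l$-step observability matrix has rank $n$. The *recent* window is $-T_{\rm ini},\dots,-1$, and the control horizon is $0,\dots,T_e-1$. A noiseless *historical* trajectory $(\bar u,\bar y)$ is available. Its input is persistently exciting of order $l$ if its block Hankel matrix of depth $l$ has full row rank.

**Lemma 1** (Willems et al., 2005; Markovsky and Rapisarda, 2008). *Let $\bar u$ be persistently exciting of order $T_{\rm ini}+T_e+n$, and let $T_{\rm ini}$ be at least the lag. Then the trajectories of length $T_{\rm ini}+T_e$ form the column space of the Hankel matrix of $(\bar u,\bar y)$ of that depth. On this space, the output $y$ over the horizon is a linear function of the recent trajectory and of the input $u$ over the horizon.*

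We assume these hypotheses throughout. Thus
$$y=f+B_uu, \tag{1}$$
where the free response $f$ is linear in the true recent trajectory and $B_u$ is block lower triangular. Both maps follow from the data by linear algebra.

We also use the finite-dimensional form of Arveson's distance formula.

**Lemma 2** (Arveson, 1975; Parrott, 1978). *Let $M$ be a matrix. Let $\mathcal N_0\supseteq\dots\supseteq\mathcal N_l$ be subspaces of its domain, with $\mathcal N_0$ the whole domain. Let $\mathcal U_0\supseteq\dots\supseteq\mathcal U_l=\{0\}$ be subspaces of its codomain, and let $\Pi_k$ be the orthogonal projector onto $\mathcal U_k^\perp$. Then*
$$\min\{\|M+X\|:\ X\mathcal N_k\subseteq\mathcal U_k\ \text{for all }k\}=\max_k\|\Pi_kM|_{\mathcal N_k}\|.$$

## 3. Problem Formulation

The sensor returns $y_k+w_k$ for $k=-T_{\rm ini},\dots,T_e-1$. The recent inputs $u_{\rm ini}$ and recent measurements $y_{\rm ini}$ are known at time $0$. The noise satisfies
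$$\begin{bmatrix}1\\ w\end{bmatrix}^\top\Phi^j\begin{bmatrix}1\\ w\end{bmatrix}\ge0,\quad j=1,\dots,\nu,\qquad\text{where }\Phi^j_{22}\le0,\quad\sum_j\Phi^j_{22}<0. \tag{2}$$
Following Xu et al. (2021a), we call $w$ *feasible* if it satisfies (2) and $(u_{\rm ini},y_{\rm ini}-w_{\rm ini})$ is a trajectory, where $w_{\rm ini}$ is the recent part of $w$. The feasible noises form a compact convex set $\mathcal W$, which we assume to be nonempty. On $\mathcal W$, the free response $f$ is affine in $w$.

A *policy* chooses each $u_k$ as an arbitrary function of the data and of the measurements at times $0,\dots,k-1$.

**Problem P:** Given $Q,R\ge0$ and a reference $r$, find
$$\gamma^*=\inf_{\text{policies}}\ \sup_{w\in\mathcal W}J,\qquad J=\sum_{k=0}^{T_e-1}\left(\|y_k-r_k\|_Q^2+\|u_k\|_R^2\right).$$

We write $\gamma^*(r)$ when the reference varies. The problem of Xu et al. (2021a) has $\nu=1$ and admits only policies that ignore the new measurements.

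By (1), the controller can subtract the effect of its own inputs and recover
$$\eta_k=f_k+w_k .$$
These are the purified outputs of Ben-Tal et al. (2006), and they do not depend on $u$. By induction on $k$, policies are the same as rules that choose $u_k$ as a function of $\eta_{<k}$. We use this form from now on.

Our negative results need only the following case of (2):
$$\sum_{k=-T_{\rm ini}}^{-2}\|w_k\|^2\le\varepsilon_1,\qquad\sum_{k=-1}^{T_e-1}\|w_k\|^2\le\varepsilon_2. \tag{3}$$

## 4. Robust Controller Design under One Bound

Let $\nu=1$. Then $\mathcal W$ is an affine image of a unit ball $\{\|\xi\|\le1\}$, and each $\eta_k$ is affine in $\xi$. The cost has the form
$$J=\|M(1,\xi)+Lu\|^2,$$
where $M$ is affine in $r$ and $L$ does not depend on $r$.

Let $\mathcal N_0$ be the domain of $M$. For $0\le k<T_e$, let $\mathcal N_{k+1}$ consist of the vectors $(0,\xi)$ such that the linear part of $\eta_{<k}$ vanishes at $\xi$. The affine policies are exactly the maps $u=K(1,\xi)$ with $K\in\mathcal K$, where $\mathcal K$ is the space of matrices whose $k$-th block row vanishes on $\mathcal N_{k+1}$. For $0\le k\le T_e$, put
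$$\mathcal U_k=\{Lu:\ u_0=\dots=u_{k-1}=0\}.$$
Then $L\mathcal K=\{X:X\mathcal N_k\subseteq\mathcal U_k\text{ for all }k\}$. The inclusion $\subseteq$ is immediate. For the converse, set $\mathcal N_{T_e+1}=\{0\}$ and solve $LK=X$ on each $\mathcal N_k\cap\mathcal N_{k+1}^\perp$ using only the inputs from time $k$ on.

With $\Pi_k$ as in Lemma 2, define
$$\lambda=\max_{1\le k\le T_e}\|\Pi_kM|_{\mathcal N_k}\|^2 .$$

**Theorem 3.** *If $\nu=1$, then*
$$\gamma^*=\max_{\|m\|\le1}\ \left\{\|\Pi_0M(1,m)\|^2+\lambda(1-\|m\|^2)\right\}. \tag{4}$$
*This value is attained by the affine policy that solves*
$$\min_{\gamma,\ \alpha,\ K\in\mathcal K}\gamma\quad\text{s.t.}\quad\begin{bmatrix}\operatorname{diag}(\gamma-\alpha,\ \alpha I)&(M+LK)^\top\\ M+LK&I\end{bmatrix}\ge0. \tag{5}$$

**Proof.** Denote the right side of (4) by $\gamma^\circ$. We first show that no policy guarantees less than $\gamma^\circ$. If $\lambda=0$, this follows from $J\ge\|\Pi_0M(1,\xi)\|^2$. Otherwise, choose $k\ge1$ and a unit vector $(0,h)\in\mathcal N_k$ with $\|\Pi_kM(0,h)\|^2=\lambda$.

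For $\|m\|<1$, the line $m+sh$ meets the unit sphere at $s_-<0<s_+$, where $s_-s_+=\|m\|^2-1$. Let $s\in\{s_-,s_+\}$ be random with mean zero, so that $\mathbb Es^2=1-\|m\|^2$. Both points give the same $\eta_{<k-1}$. They therefore give the same $u_0,\dots,u_{k-1}$ and the same $\Pi_kLu$. Hence
$$\mathbb EJ\ge\|\Pi_k(M(1,m)+Lu)\|^2+\lambda\,\mathbb Es^2\ge\|\Pi_0M(1,m)\|^2+\lambda(1-\|m\|^2).$$
By continuity in $m$, we get $\gamma^*\ge\gamma^\circ$.

Conversely, (5) implies $J\le\gamma-\alpha+\alpha\|\xi\|^2\le\gamma$. It remains to show that (5) is feasible at $\gamma^\circ$. The S-lemma (Pólik and Terlaky, 2007), applied to the maximization in (4), gives $\alpha\ge\lambda$ such that
$$\|\Pi_0M(s,m)\|^2\le(\gamma^\circ-\alpha)s^2+\alpha\|m\|^2\quad\text{for all }(s,m).$$
For $\epsilon>0$, let $\Lambda=\operatorname{diag}(\gamma^\circ-\alpha+\epsilon,(\alpha+\epsilon)I)^{-1/2}$. This matrix maps each $\mathcal N_k$ onto itself, and $\|\Pi_kM\Lambda|_{\mathcal N_k}\|\le1$ for all $k$. Lemma 2 gives $K\in\mathcal K$ with $\|(M+LK)\Lambda\|\le1$, which is (5) at $(\gamma^\circ+2\epsilon,\alpha+\epsilon)$. As $\epsilon\to0$, the matrices $LK$ stay bounded in the subspace $L\mathcal K$. A limit point gives feasibility at $\gamma^\circ$. ∎

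Since $M$ is affine in $r$, the set $\{(r,\gamma):\gamma\ge\gamma^*(r)\}$ is LMI-representable when $\nu=1$.

## 5. Limits of Robust Controller Design under Two Bounds

Subsection 5.1 introduces a game with many quadratic equations. Subsection 5.2 encodes it in a system whose noise satisfies (3). Subsection 5.3 relates the tracking cost to the game, and Subsection 5.4 proves the main theorem.

### 5.1 Quadratic Games

A *quadratic game* has real variables $z=(z_0,\dots,z_{T-1})\in\mathbb R^q$, grouped in $T\ge1$ blocks. For $k\ge1$, the first entry $c_k$ of $z_k$ is called a *coin*. The game also has equations $h_1(z)=\dots=h_{N-1}(z)=0$ of degree at most two with integer coefficients. They include $c_k^2=1$ for each coin and $\|z\|^2=\rho$ for some positive integer $\rho$. Let $\kappa$ be the largest sum of absolute values of the coefficients of an equation.

A player first chooses $z_0$. At each stage $k\ge1$, a fair toss sets $c_k=\pm1$, and the player then chooses the rest of $z_k$. The player wins if all equations hold. We write $\mathrm{val}$ for the largest winning probability. The game is *Boolean* if $\rho=q$ and, for each variable, one equation sets its square to one. Boolean games are games against nature in the sense of Papadimitriou (1985).

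**Lemma 4.** *Every random vector $z$ with coins in $\{\pm1\}$ satisfies*
$$\mathbb P(z\text{ solves all equations})\le\mathrm{val}+\tfrac12\sum_{k=1}^{T-1}\mathbb E\,\big|\mathbb E[c_k\mid z_{<k}]\big|.$$

**Proof.** Let $V_k(z_0,\dots,z_k)$ be the largest winning probability after stage $k$. Let $V_k^\pm(z_{<k})$ be its maximum over $z_k$ with $c_k=\pm1$. These functions are semialgebraic and take finitely many values in $[0,1]$. Since $V_{k-1}=(V_k^++V_k^-)/2$, we have
$$V_k\le V_{k-1}+c_k(V_k^+-V_k^-)/2 .$$
Take expectations and sum over $k$. The claim follows because $V_0\le\mathrm{val}$ and $V_{T-1}$ is the indicator of a win. ∎

Part (a) of the next lemma adapts an idea of Fischer and Rabin (1974): one real number can hold an exponentially long string that a short recursion can read.

**Lemma 5.** *(a) Deciding whether $\mathrm{val}=1$ is NEXP-hard.*

*(b) For Boolean games with $\kappa=O(q)$, distinguishing $\mathrm{val}=1$ from $\mathrm{val}\le\frac12$ is PSPACE-hard. It is NP-hard when $T=1$.*

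**Proof.** Identify a sign $\sigma$ with the bit $(1+\sigma)/2$. A NAND gate is then a quadratic equation with bounded integer coefficients. Any circuit can therefore be checked by placing its gate values in the last block.

(b) The case $T=1$ is circuit satisfiability. Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $\frac12$ (Shamir, 1992). Take the prover's bits as the player's moves and the verifier's random bits as coins, and check the verifier's final circuit.

(a) The following problem is NEXP-complete (oracle-3-satisfiability; Babai et al., 1991). Given a Boolean formula $\varphi$, decide whether some $O:\{0,1\}^s\to\{0,1\}$ makes
$$\varphi\big(\beta,\alpha^1,\alpha^2,\alpha^3,O(\alpha^1),O(\alpha^2),O(\alpha^3)\big)$$
true for all bit strings $\beta$ of a given length and all $\alpha^1,\alpha^2,\alpha^3\in\{0,1\}^s$. We identify $\alpha$ with the integer $\sum_j\alpha_j2^{j-1}$.

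The player first chooses $X$ and $\mu_1,\dots,\mu_s$, subject to $2\mu_1=1$ and $\mu_{j+1}=\mu_j^2$. Thus $\mu_j=2^{-2^{j-1}}$. Three rounds $i=1,2,3$ follow, each starting from $X^i_s=X$. For $j=s,\dots,1$, the player chooses two new variables $X',X''$, and then a coin sets the bit $\alpha^i_j$. The equations are
$$X^i_j=X'+\mu_jX'',\qquad X^i_{j-1}=(1-\alpha^i_j)X'+\alpha^i_jX'',\qquad(X^i_0)^2=X^i_0 .$$
After the three rounds, coins set $\beta$, and we require $\varphi(\beta,\alpha^1,\alpha^2,\alpha^3,X_0^1,X_0^2,X_0^3)$ to be true. We clear denominators, and add a final slack variable and the equation $\|z\|^2=4q$.

If $O$ exists, the player takes $X=\sum_\alpha O(\alpha)2^{-\alpha}$ and always splits the current digit string into its two halves. Then $X_0^i=O(\alpha^i)$. All variables other than the slack lie in $[-2,2]$, so a suitable slack exists, and $\mathrm{val}=1$.

Conversely, suppose a strategy always wins. Fix the coins tossed before round $i$. Then $X_0^i=O'(\alpha^i)$ for some $\{0,1\}$-valued function $O'$. Induction on $j$ gives $X=\sum_\alpha O'(\alpha)2^{-\alpha}$. Finite binary expansions are unique, so $X$ alone determines $O'$. The same function is therefore used in every round of every play, and it is the required $O$. ∎

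### 5.2 Feasible Noise Parameterization

Fix a quadratic game. By repeating equations, assume $N\ge36$. We write $a\lesssim b$ if $a\le cb$, where $c$ is bounded by a fixed polynomial in $N$, $q$ and $\kappa$.

We first homogenize the game. Let $H_i$ be symmetric with $h_i(z)=(1,z)^\top H_i(1,z)$, so that $\|H_i\|\le\kappa$. Put $P_i=I+H_i/(2\kappa)$ for $i<N$, and $P_N=I$. Then $\frac12I\le P_i\le\frac32I$. For $v=(v_*,v')\in\mathbb R\times\mathbb R^q$, define
$$\mathrm{res}_i(v)=|v^\top P_iv-1|,\qquad\mathrm{res}(v)=\sum_{i=1}^N\mathrm{res}_i(v).$$
Since the equations include $\|z\|^2=\rho$, the zero set of $\mathrm{res}$ is
$$\mathcal V=\left\{\pm(1,z)/\sqrt{1+\rho}:\ z\text{ solves all equations}\right\}. \tag{6}$$
We split $v$ into blocks $v_0,\dots,v_{T-1}$ in the same way as $z$, with $v_*$ placed in $v_0$.

Next we define the two ellipsoids. Let
$$\pi_i=\frac{2i}{N(N+1)},\qquad t_i=\frac1{1-\pi_i},\qquad i=1,\dots,N.$$
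Then $\sum_i\pi_i=1$, $\pi_i\ge N^{-2}$ and $0<t_i-1\le2/(N-1)$. Moreover,
$$t_i\le\tfrac98,\qquad\sum_i(t_i-1)^2\le\tfrac18,\qquad|t_i-t_j|\ge N^{-2}\quad(i\ne j). \tag{7}$$
Consider $p\in\mathbb R^N$ with $\sum_ip_i=1$, and vectors $v^1,\dots,v^N\in\mathbb R^{1+q}$. We use the free coordinates
$$\zeta=(p_1-\pi_1,\dots,p_{N-1}-\pi_{N-1},v^1,\dots,v^N)$$
and define the following functions of $\zeta$:
$$v=\sum_iv^i,\qquad a_i=\tfrac12\left(p_i^2+\|v^i\|_{P_i}^2\right),\qquad\theta=\sum_it_ip_i,$$
$$s_1=1-\sum_ia_i,\qquad s_2=\theta^2-\sum_it_i^2a_i,\qquad g=\theta-\sum_it_ia_i .$$
Since $t_i\pi_i=t_i-1$, we have $g=\gamma_0-G(\zeta)$, where
$$G(\zeta)=\tfrac12\sum_it_i\left((p_i-\pi_i)^2+\|v^i\|_{P_i}^2\right),\qquad\gamma_0=1+\tfrac12\sum_it_i\pi_i^2\in[1,2].$$

Let $A_1$ and $A_2$ be the quadratic parts of $-s_1$ and $-s_2$. Then $A_1=\frac12\sum_i((p_i-\pi_i)^2+\|v^i\|^2_{P_i})$ is positive definite. By (7) and $\sum_i(p_i-\pi_i)=0$,
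$$A_2\ge A_1-\Big(\sum_i(t_i-1)(p_i-\pi_i)\Big)^2\ge\tfrac34A_1\ge\tfrac23G. \tag{8}$$
Thus $\{s_1\ge0\}$ and $\{s_2\ge0\}$ are ellipsoids. Both contain $\zeta=0$ in their interior.

The next lemma is the core of the construction. The inequality $g\ge0$ in it is the product of two second-order cone constraints, a device used in relaxations of two-ellipsoid problems (see Burer and Anstreicher, 2026). What matters here is its equality case.

**Lemma 6.** *If $s_1,s_2\ge0$, then $0\le g\le2$, $s_1\le4g$, $s_2\le3g$ and $\|v\|\lesssim1$. Moreover,*
$$|p_i|\,\mathrm{res}_i(v)\lesssim\sqrt g\qquad\text{for all }i. \tag{9}$$

**Proof.** From $s_1\ge0$ we get $\|p\|^2\le2$ and $\sum_i\|v^i\|^2\le4$. By (7), $|\theta-1|=|\sum_i(t_i-1)p_i|\le\frac12$. Expanding the squares verifies the identity
$$2\theta g=\theta^2s_1+s_2+\sum_i(t_i-\theta)^2a_i . \tag{10}$$
Together with $g\le\gamma_0$, this gives all claims except (9).

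Let $t_j$ be closest to $\theta$. For $i\ne j$ we have $|t_i-\theta|\ge1/(2N^2)$, so (10) yields $\sum_{i\ne j}a_i\le12N^4g$. Hence $|p_i|,\|v^i\|\lesssim\sqrt g$ for $i\ne j$, which proves (9) for these indices. It also follows that
$$|p_j-1|\lesssim\sqrt g,\qquad\|v-v^j\|\lesssim\sqrt g,\qquad|a_j-1|=s_1+\sum_{i\ne j}a_i\lesssim\sqrt g .$$
Since $\|v^j\|_{P_j}^2=2a_j-p_j^2$, we obtain $\mathrm{res}_j(v)\lesssim\sqrt g$. ∎

We now realize these functions by a linear time-invariant system. Every rational positive definite matrix can be written as $C^\top C$, with $C$ rational and of full column rank, in polynomial time. To do so, compute an $LDL^\top$ factorization, write each pivot $a/b$ as $ab/b^2$, and split $ab$ into squares using its binary expansion. After completing squares, we obtain rational data such that
$$s_1=\varepsilon_1-\|C_1\zeta-o_1\|^2,\qquad16s_2=\varepsilon_2-\|C_2\zeta-o_2\|^2 . \tag{11}$$
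By (8), $\|C_2\zeta\|^2\ge8G(\zeta)$.

The form $G-(\|v\|^2+\|p-\pi\|^2)/N^2$ is positive definite, because $\|v\|^2\le N\sum_i\|v^i\|^2$. Write it as $\|F'\zeta\|^2$, and define
$$F_j\zeta=v_j/N\quad(j<T),\qquad F_T\zeta=\big((p-\pi)/N,\ F'\zeta\big).$$
Then $\sum_{j=0}^T\|F_j\zeta\|^2=G(\zeta)$, and $F_T$ has full column rank.

The system has input $u_k=(d_k,b_k)$ and output $y_k=(y^{\rm I}_k,y^{\rm II}_k,y^{(0)}_k,\dots,y^{(T)}_k)$. The vector $b_k$ is partitioned like $y_k$, and
$$y^{\rm I}_k=C_1d_{k-T-1},\qquad y^{\rm II}_k=C_2d_{k-T-2},\qquad y^{(j)}_k=F_jd_{k-T-3-j}+\Delta_jb^{(j)}_k . \tag{12}$$
Each $\Delta_j$ is a diagonal $0/1$ matrix. We take $\Delta_0=0$. For $1\le j<T$, $\Delta_j$ selects the coin entry of $v_j/N$. Finally, $\Delta_T$ selects the entries $(p-\pi)/N$. Put $\Delta=\operatorname{diag}(0,0,\Delta_0,\dots,\Delta_T)$.

Set $T_e=T+1$, $T_{\rm ini}=T+2$, $Q=I$, $R=I$ and $u_{\rm ini}=0$. The recent measurements are zero, except for the value $o_1$ in block I at time $-2$ and the value $o_2$ in block II at time $-1$. The noise bounds are (3), with $\varepsilon_1,\varepsilon_2$ from (11).

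This instance meets the assumptions of Section 2. The state $(d_{k-1},\dots,d_{k-2T-3})$ is controllable. Over $T+2$ steps, $y^{\rm II}$ determines $d_{k-T-2},\dots,d_{k-1}$, and $y^{(T)}$ determines the rest of the state. The realization is therefore minimal, with lag at most $T_{\rm ini}$. For historical data, start at rest and apply a unit impulse to each input in turn, with $T_{\rm ini}+T_e+n$ zeros before and after each impulse. This input is persistently exciting of the required order. The whole instance is computed in polynomial time.

The unknown state at time $-T_{\rm ini}$ consists of the vectors $\zeta^l=d_{-T-3-l}$ for $0\le l\le2T+2$. It is an affine function of the feasible noise. From now on, $p$, $v$, $s_1$, $s_2$ and $g$ are evaluated at $\zeta=\zeta^0$. Over the horizon, (12) gives $y_k=f_k+\Delta b_k$, where
$$f^{(j)}_k=F_j\zeta^{j-k}\quad(0\le k\le j\le T) \tag{13}$$
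and all other blocks of $f$ vanish.

In the recent window, $w^{\rm I}_{-2}=o_1-C_1\zeta$ and $w^{\rm II}_{-1}=o_2-C_2\zeta$. Also $w^{\rm II}_{-1-l}=-C_2\zeta^l$ for $1\le l\le T$. By (3) and (11), every feasible noise satisfies
$$8\sum_{l=1}^TG(\zeta^l)\le s_1,\qquad\sum_{k\ge0}\|w_k\|^2\le16s_2 .$$
In particular, Lemma 6 applies. With (13), it gives
$$\|f\|^2\le G(\zeta)+\frac{s_1}8\le\gamma_0-\frac g2,\qquad\sum_{k\ge0}\|w_k\|^2\le48g . \tag{14}$$

Conversely, take an index $i$ and a vector $v$ with $v^\top P_iv=1$. Let $p$ be the $i$-th unit vector, let $v^i=v$, and let the other $v^j$ vanish. Then $a_i=1$ and $\theta=t_i$, so $s_1=s_2=g=0$. Take $\zeta^l=0$ for $l\ge1$ and $w_k=0$ for $k\ge0$. The only nonzero noise blocks are then $w^{\rm I}_{-2}$ and $w^{\rm II}_{-1}$, and both bounds in (3) hold with equality. We call this feasible noise $w[i,v]$. It has $\|f\|^2=\gamma_0$. For $k<T$, its purified output $\eta_k$ consists of $v_k/N$ and zeros, and so does not depend on $i$.

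### 5.3 Transformation of the Performance Specification

Consider a reference with $\Delta r_k=0$ for all $k$. Then
$$J=\|f-r\|^2+\sum_{k=0}^T\left(2b_k^\top\Delta f_k+\|\Delta b_k\|^2+\|b_k\|^2+\|d_k\|^2\right). \tag{15}$$
The input $b_k$ acts as a bet on $\Delta f_k$. The next two lemmas express the duality between bets and martingales that is familiar from model-free hedging (Beiglböck et al., 2013). When $T=1$, we write $r[e]$ for the reference that equals $e\in\mathbb R^{1+q}$ in block $(0)$ at time $0$ and vanishes elsewhere. Note that $r[e]^\top f=e^\top v/N$.

**Lemma 7.** *If $\mathrm{val}=1$, then $\gamma^*(0)\ge\gamma_0$. If $T=1$, then $\gamma^*(r[e])\ge\gamma_0-2e^\top v/N$ for all $e$ and all $v\in\mathcal V$.*

**Proof.** Let $z$ be the outcome of a strategy that always wins, and put $v=(1,z)/\sqrt{1+\rho}$. Draw $i$ independently with distribution $\pi$. Then $w[i,v]$ is a random feasible noise with finitely many values, so expectations exist for every policy.

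We claim that $\mathbb E[\Delta f_k\mid\eta_{<k}]=0$ for all $k$. For $k=0$ the vector vanishes. For $1\le k<T$, its only nonzero entry is a fixed multiple of the fresh coin $c_k$. For $k=T$, its nonzero part is $(p-\pi)/N$, which has mean zero and is independent of $v$. By (15), every policy has $\mathbb EJ\ge\mathbb E\|f-r\|^2$, which equals $\gamma_0$ when $r=0$.

For the second statement, use the same argument with a deterministic $v\in\mathcal V$. ∎

For the converse, let $\tilde v_k=N\eta_k^{(k)}$, for $k<T$, be the measured version of $v_k$. For $k\ge1$, let $\tilde c_k$ be its coin entry. By (14) and Lemma 6,
$$\|\tilde v-v\|\lesssim\sqrt g,\qquad\|\tilde v\|\lesssim1. \tag{16}$$

**Lemma 8.** *If $\Delta r_k=0$ for all $k$, there are a probability distribution on $\mathcal W$ and a number $\delta\ge0$ such that*
$$\gamma^*(r)\le\gamma_0-\delta-2\,\mathbb E\,r^\top f+\|r\|^2 \tag{17}$$
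*and, for $1\le k<T$ in the last bound,*
$$\mathbb E\|\tilde v-v\|\lesssim\sqrt\delta,\qquad\mathbb E\,\mathrm{res}(\tilde v)\lesssim\sqrt\delta,\qquad\mathbb E\,\big|\mathbb E[\tilde c_k\mid\tilde v_{<k}]\big|\lesssim\sqrt\delta. \tag{18}$$

**Proof.** The continuous policies form a vector space on which $\mathbb EJ$ is convex. The distributions $\mathbb P$ on $\mathcal W$ form a weakly compact convex set on which $\mathbb EJ$ is affine and continuous. The minimax theorem of Fan (1953) gives
$$\gamma^*(r)\le\inf_{\text{continuous policies}}\max_{\mathbb P}\mathbb EJ=\max_{\mathbb P}\inf_{\text{continuous policies}}\mathbb EJ .$$
Fix a maximizing $\mathbb P$, and put $m_k=\mathbb E[\Delta f_k\mid\eta_{<k}]$. Among square-integrable policies, the expectation of (15) is minimized by $d_k=0$ and $b_k=-m_k/2$. Continuous functions are dense in $L^2$, so the infimum equals $\mathbb E\|f-r\|^2-\frac12\sum_k\mathbb E\|m_k\|^2$. By (14), inequality (17) holds with
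$$\delta=\tfrac12\mathbb Eg+\tfrac12\sum_k\mathbb E\|m_k\|^2 .$$

The first bound in (18) follows from (16). The conditional mean of the coin entry of $v_k$ given $\eta_{<k}$ is an entry of $Nm_k$. Since $\tilde v_{<k}$ is a function of $\eta_{<k}$, this fact and the first bound give the third.

For the second bound, note that $\mathrm{res}_i(\tilde v)\lesssim1$ is a function of $\eta_{<T}$. Therefore
$$\pi_i\,\mathbb E\,\mathrm{res}_i(\tilde v)=\mathbb E\big[p_i\,\mathrm{res}_i(\tilde v)\big]-\mathbb E\big[\mathrm{res}_i(\tilde v)\,\mathbb E[p_i-\pi_i\mid\eta_{<T}]\big].$$
By (9) and (16), the first term is $\lesssim\mathbb E\sqrt g$ in absolute value. The inner expectation in the second term is an entry of $Nm_T$. Both terms are thus $\lesssim\sqrt\delta$ in absolute value. Divide by $\pi_i\ge N^{-2}$ and sum over $i$. ∎

### 5.4 Main Result

**Theorem 9.** *Consider Problem P with the two energy bounds (3), $Q=I$, $R=I$, and a system with finite impulse response. The system dimensions, $T_{\rm ini}$ and $T_e$ are part of the input. There are constants $c,c'>0$ for which the following hold.*

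1. *Given a rational $\gamma_0$, deciding whether $\gamma^*\ge\gamma_0$ is NEXP-hard, even for $r=0$. No deterministic algorithm decides it in time $O(2^{S^c})$.*
2. *Computing $\gamma^*$ with relative error at most $S^{-c'}$ is PSPACE-hard, even for $r=0$. It is NP-hard for $r=0$ and $T_e=2$.*
3. *There are fixed data with $T_e=2$ for which $\{(r,\gamma):\gamma\ge\gamma^*(r)\}$ is not LMI-representable.*

**Proof.** We use the instance of Subsection 5.2. By (14), the zero input gives $\gamma^*(0)\le\gamma_0$. By Lemma 7, equality holds if $\mathrm{val}=1$.

*Part 1.* Suppose $\gamma^*(0)=\gamma_0$. Then $\delta=0$ in Lemma 8. Hence $\tilde v\in\mathcal V$ almost surely, and $\mathbb E[\tilde c_k\mid\tilde v_{<k}]=0$. By (6), $z=\tilde v'/\tilde v_*$ solves all equations. Since $\tilde v_*$ belongs to $\tilde v_0$, each coin of $z$ has mean zero given $\tilde v_{<k}$, and hence given $z_{<k}$. Lemma 4 yields $\mathrm{val}=1$.

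Thus $\gamma^*(0)\ge\gamma_0$ if and only if $\mathrm{val}=1$, and Lemma 5(a) gives NEXP-hardness. By the time hierarchy theorem, some language in EXP cannot be decided in time $O(2^\ell)$ on inputs of length $\ell$. This language reduces to our problem in polynomial time, which gives the constant $c$.

*Part 2.* Let the game be Boolean, and apply Lemma 8 with $r=0$. Then $\delta\le\gamma_0-\gamma^*(0)$. Let $\sigma=(\sigma_*,\sigma')$ be the vector of signs of $\tilde v$, with the sign of zero taken as $+1$. Put $z=\sigma_*\sigma'$.

By the definition of the $P_i$,
$$\big|\|\tilde v\|^2-1\big|\le\mathrm{res}(\tilde v),\qquad|\tilde v^\top H_i\tilde v|\le2\kappa\,\mathrm{res}(\tilde v).$$
The Boolean equations show that the square of each entry of $\tilde v$ is within $2\kappa\,\mathrm{res}(\tilde v)$ of $\tilde v_*^2$. Each entry $a$ of $\sqrt{1+q}\,\tilde v$ therefore satisfies $\big||a|-1\big|\le|a^2-1|\lesssim\mathrm{res}(\tilde v)$. Consequently,
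$$\big\|\sqrt{1+q}\,\tilde v-\sigma\big\|\lesssim\mathrm{res}(\tilde v),\qquad|h_i(z)|=|\sigma^\top H_i\sigma|\lesssim\mathrm{res}(\tilde v). \tag{19}$$
Each $h_i(z)$ is an integer. By (18) and Markov's inequality, $z$ violates some equation with probability $\lesssim\sqrt\delta$.

For $k\ge1$, both $\sigma_*$ and $z_{<k}$ are functions of $\tilde v_{<k}$. So (18) and (19) also give $\mathbb E|\mathbb E[c_k\mid z_{<k}]|\lesssim\sqrt\delta$ for the coins of $z$. Lemma 4 now yields
$$1-\mathrm{val}\lesssim\sqrt{\gamma_0-\gamma^*(0)} .$$
For the games of Lemma 5(b), the numbers $N$, $q$ and $\kappa$ are $O(S)$. Hence $\mathrm{val}\le\frac12$ implies $\gamma^*(0)\le\gamma_0-1/\mathrm{poly}(S)$, whereas $\mathrm{val}=1$ implies $\gamma^*(0)=\gamma_0\le2$. An estimate with relative error $S^{-c'}$ separates the two cases when $c'$ is large enough. Games with $T=1$ give $T_e=2$.

*Part 3.* Let $\phi(x)$ be the vector of monomials of degrees one to four in $x\in\mathbb R^3$. Scheiderer (2018) proved that the convex hull of $\phi(\{\|x\|\le1\})$ is not LMI-representable. We also use the standard facts, recalled in that paper, that LMI-representability is preserved by affine images, affine preimages and passage to the dual cone.

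Take a game with $T=1$ whose variables are the entries of $\phi(x)$ and two slacks. Quadratic equations define the monomials. The first slack enforces $\|x\|\le1$, and the second allows $\|z\|^2=q$. By (6), the slice of $\operatorname{conv}\mathcal V$ at $v_*=(1+q)^{-1/2}$ projects onto a scaled copy of Scheiderer's set. So $\operatorname{conv}\mathcal V$ is not LMI-representable.

Suppose that the set in Part 3 is LMI-representable for this instance. Then so is the dual cone of $\{(e,\gamma-\gamma_0):\gamma\ge\gamma^*(r[e])\}$. So is the preimage of that cone under $v\mapsto(2v/N,1)$, namely
$$\mathcal C=\{v:\ \gamma^*(r[e])\ge\gamma_0-2e^\top v/N\ \text{ for all }e\}.$$
We obtain a contradiction by showing that $\mathcal C=\operatorname{conv}\mathcal V$. Lemma 7 gives $\operatorname{conv}\mathcal V\subseteq\mathcal C$.

For the reverse inclusion, fix $v^\circ\in\mathcal C$ and a vector $e$. Apply Lemma 8 to $r[\epsilon e]$ with $\epsilon>0$, and denote the resulting quantities by $\delta_\epsilon$ and $\mathbb E_\epsilon$. Then
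$$\delta_\epsilon+\frac{2\epsilon}N\left(\mathbb E_\epsilon e^\top v-e^\top v^\circ\right)\le\epsilon^2\|e\|^2 . \tag{20}$$
Since $v$ is bounded, $\delta_\epsilon\to0$ as $\epsilon\to0$. The vector $\tilde v$ lies in a fixed compact set, and the continuous function $\mathrm{res}$ vanishes only on $\mathcal V$. By (18), $\mathbb E_\epsilon\operatorname{dist}(v,\mathcal V)\to0$. Drop $\delta_\epsilon\ge0$ from (20), divide by $\epsilon$, and let $\epsilon\to0$. This gives $e^\top v^\circ\ge\min_{v\in\mathcal V}e^\top v$. As $e$ is arbitrary, $v^\circ\in\operatorname{conv}\mathcal V$. ∎

**Remark 10.** The difficulty comes from nonlinear feedback. For a fixed input sequence or affine policy, maximizing $J$ over $\mathcal W$ is a quadratic program with two quadratic constraints, whose sum is ellipsoidal. It can be solved with tolerance $\epsilon$ in the cost and constraints in time polynomial in the data length and $\log(1/\epsilon)$ (Bienstock, 2016).

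**Remark 11.** Theorem 9 concerns exact or nearly exact design. A factor of four is achievable under any two bounds that some feasible noise satisfies strictly. To see this, use affine coordinates on $\mathcal W$ centered at the maximizer of the product of the two constraint functions. After scaling, the constraints read $1+\ell-Z_1\ge0$ and $1-\ell-Z_2\ge0$, with $\ell$ linear and $Z_1,Z_2$ nonnegative quadratic forms. The ellipsoid $\mathcal E=\{\ell^2+Z_1+Z_2\le\frac34\}$ then satisfies $\mathcal E\subseteq\mathcal W\subseteq2\mathcal E$. By (4) and the identity $(1,2m)=\frac32(1,m)-\frac12(1,-m)$, the optimal cost for $2\mathcal E$ is at most four times that for $\mathcal E$. Solving (5) for $2\mathcal E$ therefore gives an affine policy with worst-case cost at most $4\gamma^*$.

## 6. Example

We show directly that the optimality of affine policies in Theorem 3 is lost under two bounds. Take the game with $T=1$, one variable, and the equations $z^2=1$ and $z=0$. It has no solution, so the proof of Theorem 9 gives $\gamma^*(0)<\gamma_0$.

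For each $i$, choose a vector $\hat v^i$ with $\|\hat v^i\|_{P_i}=1$. Draw $i$ from $\pi$, draw an independent fair sign, and apply the noise $w[i,\pm\hat v^i]$. Then $\Delta f_0=0$, $\mathbb E(p-\pi)=0$ and $\mathbb E[(p-\pi)v^\top]=0$. For an affine policy, $b_1$ is affine in $v$, so the cross terms in (15) have mean zero and $\mathbb EJ\ge\gamma_0$. Thus no affine policy improves on the zero input, although a nonlinear one does.

## 7. Conclusion

With one ellipsoidal noise bound, non-conservative tracking from noiseless historical data extends to arbitrary causal output feedback and remains an LMI problem. With two energy bounds, the exact problem provably admits no polynomial-time algorithm and, in general, no LMI representation in the reference. Our reductions use systems of growing dimension, and they split the noise one sample before the horizon. We have not settled the complexity for a fixed plant, for a split exactly between recent and future noise, or for the pair of sensor and actuator bounds in Xu et al. (2021b). The best constant factor achievable in polynomial time also remains open.
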